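\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Claim}[Theorem]{Claim}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\poi}{\mathrm{poi}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Testing Exponential and Linear Families of Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
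Let $\cC$ be an arbitrary subset of a $d$-dimensional exponential family, or of a $d$-dimensional linear family, on a countable domain. We show that testing whether an unknown distribution belongs to $\cC$, or is $\eps$-far from it, takes as many samples as identity testing against the hardest single member of $\cC$. This holds up to constant factors in the sample size and in $\eps$, and an additive $\tilde O(d/\eps^2)$. No regularity conditions are needed, and for constant $\eps$ the additive term is optimal up to logarithms. Instance optimal identity testing thus extends from one distribution to all such classes. The proof rests on two estimators. For linear families, we show that Laplace's bound of $(d-1)/(m+1)$ on the $\chi^2$ risk from $m$ samples can always be achieved. For exponential families, we remove the bias of likelihood methods by giving the samples random complex weights. Our results concern sample complexity and not running time.
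\end{abstract}

\section{Introduction}

How much more data does it take to check a statistical model than to check one fully specified hypothesis? Suppose that the members of a committee vote on a long series of motions, and we wonder whether pairwise influences account for the record. Given the strength of every influence, we would have a single distribution to compare with the data, and we know how to do that optimally. But the strengths are not given. What we face is the following problem, for a known nonempty class $\cC$ of distributions on a countable set $\cX$.

\medskip\noindent{\sc FamilyTesting:} From independent samples of an unknown $P$, decide with probability at least $2/3$ whether $P\in\cC$ or $\dtv(P,\cC)>\eps$.

\medskip
Write $\Test(\cC,\eps)$ for the number of samples needed. For $\cC=\{Q\}$, Valiant and Valiant~\cite{VV14} showed that the answer is $\Phi(Q,\Theta(\eps))/\eps^2$, up to constant factors and an additive $O(1/\eps^2)$, where
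\[
\Phi(Q,\eps)=\inf\Big\{\Big(\sum_{x\in A}Q(x)^{2/3}\Big)^{3/2}:\ A\text{ finite},\ Q(A)\ge1-\eps\Big\}.
\]
Acharya and Daskalakis~\cite{AD15} pointed out that this theorem gives neither an upper nor a lower bound for a class. They then found that sums of $n$ independent Bernoullis can be tested with $\Theta(n^{1/4})$ samples for small fixed $\eps$, which is also the cost of testing against one Binomial. We ask how general this coincidence is.

Two standard approaches fail to explain it. One can learn a candidate in total variation and then run a tolerant test, but tolerant testing on $N$ points takes $\Omega(N/\log N)$ samples~\cite{VV11}, against $O(\sqrt N)$ for identity testing. Or one can test against every element of a fine cover of $\cC$ and take a union bound. This multiplies the cost of identity testing by a power of the number of parameters.

We show that, for two basic kinds of statistical model, the number of parameters enters only additively and almost linearly. Let $d\ge1$.
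\begin{itemize}
\item $\cC$ is {\em $d$-exponential} if there are $h:\cX\to[0,\infty)$ and $\phi:\cX\to\RR^d$ such that each member of $\cC$ is proportional to $h(x)e^{\theta\cdot\phi(x)}$ for some $\theta\in\RR^d$.
\item $\cC$ is {\em $d$-linear} if its members span a vector space of dimension at most $d$.
\end{itemize}
Nothing is assumed about $h$, $\phi$, or the set of parameters that occur in $\cC$. Let $\Phi(\cC,\eps)=\sup_{Q\in\cC}\Phi(Q,\eps)$. Throughout, $\eps\in(0,1)$, and $c,C$ denote positive absolute constants.

\begin{Theorem}\label{thm:upper}
Every $d$-exponential class $\cC$ has a tester that is correct with probability at least $0.85$ and uses
\[
O\Big(\frac{\Phi(\cC,c\eps)}{\eps^2}+\frac{d\log^9(2d/\eps)}{\eps^2}\Big)
\]
samples. For a $d$-linear class, the same holds without the logarithmic factor.
\end{Theorem}

Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}. In Section~\ref{sec:lower} we show that its first term is needed for each individual class.

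\begin{Theorem}\label{thm:lower}
If $\cC$ is $d$-exponential or $d$-linear, then $\Test(\cC,\eps)\ge\big(c\,\Phi(\cC,8\eps)-C\sqrt d\,\big)/\eps^2$.
\end{Theorem}

A single distribution is a $1$-linear class. Applying both theorems to $\cC$ and to its members gives the following.

\begin{Corollary}\label{cor:hardest}
Let $\Id(\cC,\eps)=\sup_{Q\in\cC}\Test(\{Q\},\eps)$. If $\cC$ is $d$-exponential or $d$-linear, then
\[
c\,\Id(\cC,C\eps)-O(\sqrt d/\eps^2)\ \le\ \Test(\cC,\eps)\ \le\ C\,\Id(\cC,c\eps)+\tilde O(d/\eps^2).
\]
\end{Corollary}

The last term cannot be much smaller. The positive distributions on $d$ points that lie within a small constant distance of uniform form a class of both kinds. For a small constant $\eps$, each member can be tested with $O(\sqrt d)$ samples, while the class needs $\Omega(d/\log d)$ by~\cite{VV11}.

On $N$ points we have $\Phi\le\sqrt N$, so nearly $\sqrt N$ unknown parameters come at no extra cost. For example, mixtures of any $k\le\sqrt N$ known distributions can be tested with $O(\sqrt N/\eps^2)$ samples. For $2^{-n}\le\eps\le1/16$, testing whether a distribution on $\{0,1\}^n$ is an Ising model takes $\Theta(2^{n/2}/\eps^2)$ samples, and this remains true if all interactions of order up to $n/10$ are allowed. Poisson Binomial distributions are close enough to a linear class to be covered as well.

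\begin{Corollary}\label{cor:pbd}
Sums of $n$ independent Bernoullis can be tested with $O\big((n^{1/4}+\log(1/\eps))/\eps^2\big)$ samples.
\end{Corollary}

\subsection{Related work and our approach}

Acharya, Daskalakis and Kamath~\cite{ADK15} showed that a class on $N$ points can be tested with $O(\sqrt N/\eps^2)$ further samples once the following task is solved.

\medskip\noindent{\sc $\chi^2$-Learning:} From samples of $P\in\cC$, find a set that carries most of the mass of $P$, and an estimate within $\chi^2$ distance $O(\eps^2)$ of $P$ on that set.

\medskip
They solved it for product distributions and for several shape constraints. Other frameworks treat classes that are nearly piecewise constant~\cite{CDGR16} or have sparse Fourier transforms~\cite{CDS17}. The latter tests Poisson Binomials with $O\big((n^{1/4}\log^{1/4}(1/\eps)+\log^2(1/\eps))/\eps^2\big)$ samples. Mixtures of two known distributions are tested optimally in~\cite{AKR19}, and the union bound approach is applied to determinantal processes in~\cite{GAJ20}. See~\cite{BW18} for a statistical discussion of composite hypotheses on large alphabets. We know of no earlier bound for general exponential or linear families in which $d$ enters additively and almost linearly.

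\paragraph{Our Approach.} We follow the plan of~\cite{ADK15}, with a final statistic whose weights combine theirs with those of~\cite{VV14}. The new work is in {\sc $\chi^2$-Learning}. Write $\chi^2(P,Q)=\sum_x(P(x)-Q(x))^2/Q(x)$. There are two cases.

\begin{Theorem}\label{thm:laplace}
For every $d$-linear class $\cC$ there is an estimator $\hat P$, based on $m$ samples, such that $\EE\,\chi^2(P,\hat P)\le(d-1)/(m+1)$ for all $P\in\cC$.
\end{Theorem}

For the class of all distributions on $d$ points, this is the known bound for Laplace's add-one rule (see~\cite{KOPS15}). Our estimator is the Bayes rule for a flat prior, as in Cover's universal portfolio~\cite{Cov91}. Its analysis translates a cone into itself, in the spirit of~\cite{BK99}.

\begin{Theorem}\label{thm:pointwise}
For every $d$-exponential class $\cC$ on $N\ge2$ points, there is an algorithm that takes $O(d\log^9(N/\eps)/\eps^2)$ samples from any $P\in\cC$ and outputs a set $S$ and a function $q$ such that, with probability at least $0.85$,
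\[
P(S)\ge1-\eps,\qquad \frac12\le\frac{q(x)}{P(x)}\le2\ \text{ for every }x\in S,\qquad \sum_{x\in S}\frac{(q(x)-P(x))^2}{P(x)}\le\eps^2 .
\]
\end{Theorem}

The difficulty is that $S$ may contain no exceptional point. Even in a well behaved family, $m$ samples determine $\log P$ only with mean square error $d/m$. Cauchy--Schwarz turns this into an error of $d/\sqrt m$ at a given point, which is useless until $m\approx d^2$. Random fluctuations account for only $\sqrt{d/m}$ of this, so the obstacle is bias. It is a familiar one for likelihood methods in high dimension~\cite{Por88,SC19}, and general corrections such as the iterated bootstrap~\cite{Kol22} need smoothness assumptions that we do not have.

We draw a Poisson number of samples and give each an independent complex weight $W$ with
\begin{equation}\label{eq:W}
|W|=2,\qquad \EE W=1,\qquad \EE W^r=0\quad(r=2,3,\ldots).
\end{equation}
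Concretely, $W=2e^{i\Theta}$, where $\Theta$ has density $(1+\cos\theta)/2\pi$ on $[-\pi,\pi]$. As the weighted samples gradually replace $P$, every holomorphic function of the data evolves as a local martingale. We apply this to the solution of a short chain of regularized likelihood equations, which is holomorphic as long as its imaginary part is small. The martingale property keeps the solution in that region.

This is a Poisson counterpart of Stefanski's device of adding imaginary noise to a Gaussian observation~\cite{Ste89}. As a formal sequence, the moments in~\eqref{eq:W} are the singleton umbra of~\cite{DS06}. The chain is a proximal point iteration~\cite{Roc76}. Between its steps we discard points of high leverage, as in~\cite{DV04}, and we bound their mass by the leave-one-out argument of~\cite{CLM15}.

\section{Preliminaries}

Logarithms are natural, $\dtv(P,Q)=\frac12\|P-Q\|_1$, and $D=d+1$. We abbreviate $\sum_{x\in S}f(x)$ to $\sum_Sf$. If we draw $\poi(k)$ samples from $P$, the numbers of occurrences of the points $x$ are independent $\poi(kP(x))$ variables.

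For a $d$-linear class, $V$ is the span of its members. For a $d$-exponential class, $V$ is the span of $1,\phi_1,\ldots,\phi_d$ on the support of $h$, so that $\log(P/Q)\in V$ for all $P,Q\in\cC$. In both cases the sets $\{x:P(x)>Q(x)\}$, for $P,Q\in\cC$, are positivity sets of functions in $V$. Hence they have VC dimension at most $D$~\cite{Dud78}. We use two standard consequences of bounded VC dimension. The first is the guarantee of the minimum distance estimate, and the second is Dudley's chaining bound.

\begin{Lemma}[\cite{DL01}]\label{lem:yatracos}
Let $\cC$ be $d$-exponential. From $O(D/\eta^2)$ samples of $P\in\cC$ one can find $Q\in\cC$ such that $\dtv(P,Q)\le\eta$ with probability at least $0.99$.
\end{Lemma}

\begin{Lemma}[\cite{Dud78,DL01}]\label{lem:vc}
If $\mathcal H$ has VC dimension at most $D$, $a$ is summable, and the $z_x$ are independent uniform signs, then $\EE\sup_{H\in\mathcal H}|\sum_{x\in H}a_xz_x|\le C\sqrt D\,\|a\|_2$.
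\end{Lemma}

We also need the matrix Chernoff bound and Freedman's inequality in continuous time.

\begin{Lemma}[\cite{Tro12}]\label{lem:matrix}
Let $M$ be a sum of independent positive semidefinite matrices of order at most $D$, each of norm at most $\rho$, with $\EE M=I$. Then $\Pr(\lambda_{\min}(M)\le1/2)\le De^{-1/(8\rho)}$.
\end{Lemma}

\begin{Lemma}[\cite{vdG95}]\label{lem:freedman}
Let $(M_t)_{0\le t\le1}$ be a real martingale with $M_0=0$, jumps of size at most $J$, and predictable quadratic variation at most $s^2$. Then $\Pr(|M_1|\ge a)\le2\exp\big(-a^2/(2s^2+2aJ)\big)$ for all $a>0$.
\end{Lemma}

Finally, let $\psi(z)=e^z-1-z$. Then $|\psi(z)|\le|z|^2$ for complex $|z|\le1$. For real $z$ and $\beta\ge0$,
\begin{equation}\label{eq:psi}
\psi(z)\ge\frac{z^2}{2+\beta}\ \text{ if }z\ge-\beta,\qquad\qquad\psi(z)\ge\frac1e\ \text{ if }|z|\ge1 .
\end{equation}
For negative $z$, the first inequality follows from $e^{-s}\ge(2-s)/(2+s)$ for $s\ge0$.

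\section{Testing Exponential and Linear Families}\label{sec:upper}

Let $\alpha=\eps/2500$ and $Z=\Phi(\cC,\alpha)^{2/3}+1$, which we may assume is finite. Every $Q\in\cC$ has a finite set of mass at least $1-\alpha$ on which $\sum Q^{2/3}\le Z$. Delete from it the points with $Q(x)<(\alpha/Z)^3$, whose mass is at most $(\alpha/Z)Z=\alpha$. The remaining set $A=A(Q)$ satisfies
\begin{equation}\label{eq:A}
Q(A)\ge1-2\alpha,\qquad\sum_AQ^{2/3}\le Z,\qquad\min_AQ\ge(\alpha/Z)^3,\qquad|A|\le Z^3/\alpha^2 .
\end{equation}

A {\em candidate} consists of a member $Q\in\cC$, a set $S\subseteq A(Q)$, and a function $q$ that vanishes outside $S$ and satisfies $0\le q\le8Q$. It is {\em accurate} if
\begin{equation}\label{eq:accurate}
\|Q-q\|_1\le\eps/2\qquad\text{and}\qquad\sum_S(P-q)^2/Q\le\eps^2/100 .
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1:} {\tt Testing Families}
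\begin{enumerate}
\item Find a candidate $(Q,S,q)$ as in Section~\ref{sec:linear} or~\ref{sec:exp}. Output {\bf No} if none is produced, or if $\|Q-q\|_1>\eps/2$.
\item Draw $\poi(k)$ fresh samples, where $k=CZ^{3/2}/\eps^2$. Let $K_x$ be the number that equal $x$.
\item With $r=Q+Q^{2/3}/Z+1/|A(Q)|$, compute
\[
T=\sum_{x\in S}\frac{(K_x-kq(x))^2-K_x}{k^2\,r(x)} .
\]
Output {\bf Yes} if $T\le\eps^2/20$, and {\bf No} otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

We first show how to find an accurate candidate when $P\in\cC$. We then analyze $T$.

\subsection{Linear case}\label{sec:linear}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
We may assume $\dim V=d$. The convex cone $\mathcal K=\{f\in V:f\ge0\}$ contains $\cC$, so it has nonempty interior in $V$. For points $x_1,\ldots,x_m$, define
\[
I(x_1,\ldots,x_m)=\int_{\mathcal K}e^{-\|f\|_1}\prod_{i=1}^mf(x_i)\,df ,
\]
where $df$ is Lebesgue measure on $V$. This integral is finite. It is positive if each $x_i$ is in the support of some member of $\cC$. Replacing $e^{-\|f\|_1}$ by $e^{-t\|f\|_1}$ multiplies it by $t^{-m-d}$. Differentiating at $t=1$ gives $\sum_xI(x_1,\ldots,x_m,x)=(m+d)I(x_1,\ldots,x_m)$. Hence
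\[
\hat P(x)=\frac{I(X_1,\ldots,X_m,x)}{(m+d)\,I(X_1,\ldots,X_m)}
\]
is a distribution.

Let $P\in\cC$ and $t>0$. Then $\mathcal K+tP\subseteq\mathcal K$. Take $\mathbf x=(x_1,\ldots,x_{m+1})$, and let $\mathbf x_{-i}$ omit its $i$th entry. Integrating over the smaller set and dropping nonnegative terms, we get
\[
I(\mathbf x)\ge e^{-t}\int_{\mathcal K}e^{-\|f\|_1}\prod_{i=1}^{m+1}\big(f(x_i)+tP(x_i)\big)\,df\ge e^{-t}\Big(I(\mathbf x)+t\sum_{i=1}^{m+1}P(x_i)I(\mathbf x_{-i})\Big).
\]
Letting $t\to0$ gives $\sum_iP(x_i)I(\mathbf x_{-i})\le I(\mathbf x)$. If $\mathbf X$ consists of $m+1$ independent samples from $P$, exchangeability now yields
\[
1+\EE\,\chi^2(P,\hat P)=\EE\,\frac{P(X_{m+1})}{\hat P(X_{m+1})}=\frac{m+d}{m+1}\,\EE\sum_{i=1}^{m+1}\frac{P(X_i)I(\mathbf X_{-i})}{I(\mathbf X)}\le\frac{m+d}{m+1}.\qedhere
\]
\end{proof}

\paragraph{Finishing the Linear Case:} Compute $\hat P$ from $\lceil100d/\alpha^2\rceil$ samples, and pick $Q\in\cC$ with $\|Q-\hat P\|_1\le\alpha$. Give up if $\hat P$ is undefined or there is no such $Q$. Let $S=\{x\in A(Q):\hat P(x)\le2Q(x)\}$ and $q=\hat P\one_S$.

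If $P\in\cC$, then $\chi^2(P,\hat P)\le\alpha^2$ with probability at least $0.99$. In that case $\|P-\hat P\|_1\le\alpha$, so $Q$ exists. Since $Q\{\hat P>2Q\}\le\alpha$, we have $\|Q-q\|_1\le4\alpha$. Also $\sum_S(P-q)^2/Q\le2\alpha^2$. So the candidate is accurate.

\subsection{Exponential case}\label{sec:exp}

We start from the estimate of Lemma~\ref{lem:yatracos} and improve it as follows.

\begin{Lemma}\label{lem:refine}
Let $\cC$ be $d$-exponential, $0<\alpha\le1/2$, and $b\ge\max\{1,\log(D/\alpha)\}$. Suppose we are given $Q\in\cC$ and a set $A$ on which $Q\ge e^{-b}$. There is an algorithm that takes $O(Db^9/\alpha^2)$ samples from $P$ and either gives up or outputs $S\subseteq A$ and a function $0\le q\le e^2Q\one_S$. If $P\in\cC$ and $\dtv(P,Q)\le\alpha/b$, then with probability at least $0.9$ there is an output, and
\[
P(A\setminus S)\le1000\alpha,\qquad 1/2\le q/P\le2\ \text{ on }S,\qquad\sum_S(q-P)^2/P\le\alpha^2 .
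\]
\end{Lemma}

The proof has two parts. First we show that a chain of regularized likelihood problems, defined in terms of the unknown $P$, can be solved accurately at every point from samples. Then we build a chain whose solutions converge geometrically to $\log(P/Q)$.

\subsubsection{Estimation with Complex Weights}

A {\em chain} consists of finite sets $S_1\supseteq\cdots\supseteq S_R$ in the support of $Q$, and Euclidean norms $\|\cdot\|_j$ on the spaces $V_j=\{f|_{S_j}:f\in V\}$. Restrictions to smaller sets are left implicit. We assume that, for some $\Lambda,\kappa\ge1$ and all $f\in V_j$,
\begin{equation}\label{eq:chain}
\|f\|_{j+1}\le\|f\|_j\ \ (j<R),\qquad\max_{S_j}|f|^2\le\Lambda\|f\|_j^2,\qquad\sum_{S_j}P|f|^2\le\kappa\|f\|_j^2 .
\end{equation}
These inequalities extend to the complexification $V_j^\CC$ with its Hermitian product $\langle\cdot,\cdot\rangle_j$, which we take to be linear in the first argument.

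Let $Y:S_1\to\CC$. A {\em solution} for $Y$ is a sequence $v_j\in V_j^\CC$, $1\le j\le R$, such that $|\Im v_j|<1$ on $S_j$ and, with $v_0=0$,
\begin{equation}\label{eq:system}
\langle v_j-v_{j-1},f\rangle_j+\sum_{S_j}\big(Qe^{v_j}-Y\big)\bar f=0\qquad\text{for all }f\in V_j^\CC .
\end{equation}
For $Y=P$ there is a real solution, in which $v_j$ minimizes the strongly convex function
\begin{equation}\label{eq:prox}
v\mapsto\tfrac12\|v-v_{j-1}\|_j^2+\sum_{S_j}(Qe^v-Pv).
\end{equation}
To estimate it, draw $\poi(m)$ samples $X_i$ from $P$, and independent weights $W_i$ as in~\eqref{eq:W}. Writing $\delta_x$ for the indicator of $x$, let
\[
\hat Y=\frac1m\sum_{i:\,X_i\in S_1}W_i\,\delta_{X_i} .
\]

\begin{Lemma}\label{lem:complex}
Every $Y$ has at most one solution, denoted $v(Y)$. Let $0<\eta<1$ and $m\ge CR^2\Lambda\kappa\log(2R|S_1|/\eta)$. Then, with probability at least $1-\eta$, $v(\hat Y)$ exists and $|v_j(\hat Y)-v_j(P)|\le1/2$ on $S_j$ for all $j$. Moreover,
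\begin{equation}\label{eq:l2}
\EE\Big[\one\{v(\hat Y)\text{ exists}\}\sum_{S_R}P\,|v_R(\hat Y)-v_R(P)|^2\Big]\le\frac{4R^2\kappa^2D}{m}.
\end{equation}
\end{Lemma}

We need two claims. Let $\Omega$ be the set of $Y$ that have a solution. Define the dual norms $\|Y\|_{j,*}=\sup\{|\sum_{S_j}Y\bar f|:\|f\|_j\le1\}$. By~\eqref{eq:chain}, $\|Y\|_{j,*}\le\sqrt\Lambda\,\|Y\|_1$.

\begin{Claim}\label{clm:lip}
Solutions are unique, $\Omega$ is open, and $v$ is holomorphic on $\Omega$. For $Y,Y'\in\Omega$ and $\Delta_j=v_j(Y')-v_j(Y)$,
\begin{equation}\label{eq:lip}
\|\Delta_j\|_j\le\sum_{i\le j}\|Y'-Y\|_{i,*},\qquad\max_{S_j}|\Delta_j|\le R\Lambda\|Y'-Y\|_1 .
\end{equation}
If $Y\in\Omega$ and $|\Im v_j(Y)|\le1/2$ for all $j$, then $\Omega$ contains every $Y'$ with $\|Y'-Y\|_1\le1/(4R\Lambda)$.
\end{Claim}

\begin{proof}
Let $v,v'$ be any solutions for $Y,Y'$, and let $\Delta=v'-v$. Subtract their equations and take $f=\Delta_j$. This gives
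\begin{equation}\label{eq:energy}
\|\Delta_j\|_j^2+\Re\sum_{S_j}Q\,(e^{v'_j}-e^{v_j})\bar\Delta_j\le\big(\|\Delta_{j-1}\|_{j-1}+\|Y'-Y\|_{j,*}\big)\|\Delta_j\|_j ,
\end{equation}
where $\Delta_0=0$. We have $(e^{z'}-e^z)\overline{(z'-z)}=|z'-z|^2\int_0^1e^{z+s(z'-z)}ds$, and the exponential has positive real part in the strip $|\Im z|<1$. So the second term in~\eqref{eq:energy} is nonnegative. This proves~\eqref{eq:lip}, and also uniqueness.

The linearization of~\eqref{eq:system} in $v$ is block triangular. Its diagonal blocks are the forms
\[
H_j(g,f)=\langle g,f\rangle_j+\sum_{S_j}Qe^{v_j}g\bar f ,
\]
which are nondegenerate because $\Re H_j(f,f)\ge\|f\|_j^2$. The implicit function theorem shows that $\Omega$ is open and that $v$ is holomorphic.

For the last statement, consider the points of the segment $[Y,Y']$ that lie in $\Omega$. They form a relatively open set. By~\eqref{eq:lip}, their solutions are within $1/4$ of $v(Y)$ at every point, so they lie in a compact set on which $|\Im v_j|\le3/4$. A limit of such solutions is a solution. Hence the set is also closed, and it is the whole segment.
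\end{proof}

The next claim controls the effect of one more sample. Let $\nu$ be the measure on pairs $(y,w)$, $y\in S_1$, that is the product of $mP$ and the law of $W$.

\begin{Claim}\label{clm:variance}
Let $m\ge8R^2\Lambda$, and let $Y\in\Omega$ satisfy $|\Im v_j(Y)|\le1/2$ for all $j$. Regard $\Delta_j=v_j(Y+w\delta_y/m)-v_j(Y)$ as a function of $(y,w)$. Then, for all $j$ and $x\in S_j$,
\[
\int|\Delta_j(x)|^2\,d\nu\le16R^2\Lambda\kappa/m .
\]
\end{Claim}

\begin{proof}
By Claim~\ref{clm:lip}, $\Delta_j$ is defined and $|\Delta_j|\le1/4$ everywhere. Let $\sigma_0=0$ and
\[
\sigma_j=\sup_{\|g\|_j\le1}\big\|\langle\Delta_j,g\rangle_j\big\|_{L^2(\nu)}<\infty .
\]
Evaluation at $x$ has norm at most $\sqrt\Lambda$, so
\begin{equation}\label{eq:self}
\int|\Delta_j(x)|^2d\nu\le\Lambda\sigma_j^2\qquad(x\in S_j).
\end{equation}

Fix $j$. Write $v_j=v_j(Y)$, $\omega=Q|e^{v_j}|$ and $a=2R\sqrt\Lambda/m$. The factor in parentheses on the right of~\eqref{eq:energy} is at most $a$. Since $e^{\Delta_j}-1=\Delta_j+\psi(\Delta_j)$, the second term on the left is at least $(\cos\frac12-\frac14)\sum\omega|\Delta_j|^2\ge\frac12\sum\omega|\Delta_j|^2$. Therefore
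\begin{equation}\label{eq:omega}
\sum_{S_j}\omega|\Delta_j|^2\le2\big(a\|\Delta_j\|_j-\|\Delta_j\|_j^2\big)\le a^2 .
\end{equation}

Given $g$ with $\|g\|_j\le1$, choose $f$ with $H_j(\cdot,f)=\langle\cdot,g\rangle_j$. This $f$ does not depend on $(y,w)$. Substituting $f$ gives $\|f\|_j^2+\frac12\sum\omega|f|^2\le\|f\|_j$, so $\|f\|_j\le1$ and $\sum\omega|f|^2\le1$. The difference of the two instances of~\eqref{eq:system} reads
\[
\langle\Delta_j,g\rangle_j=\langle\Delta_{j-1},f\rangle_j+\frac wm\,\overline{f(y)}\,\one_{S_j}(y)-\sum_{S_j}Qe^{v_j}\psi(\Delta_j)\bar f .
\]
By~\eqref{eq:chain}, the first two terms have $L^2(\nu)$ norms at most $\sigma_{j-1}$ and $2\sqrt{\kappa/m}$. For the third, Cauchy--Schwarz, \eqref{eq:omega} and~\eqref{eq:self} give
\[
\int\Big(\sum_{S_j}\omega|\Delta_j|^2|f|\Big)^2d\nu\le a^2\sum_{x\in S_j}\omega(x)|f(x)|^2\int|\Delta_j(x)|^2d\nu\le a^2\Lambda\sigma_j^2 .
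\]
Hence $\sigma_j\le\sigma_{j-1}+2\sqrt{\kappa/m}+(2R\Lambda/m)\sigma_j$. For $\sigma=\max_j\sigma_j$, this implies $\sigma\le2R\sqrt{\kappa/m}+\sigma/4$. So $\sigma\le4R\sqrt{\kappa/m}$, and~\eqref{eq:self} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complex}]
Give the samples independent uniform arrival times $t_i\in[0,1]$. The triples $(t_i,X_i,W_i)$ with $X_i\in S_1$ form a Poisson process of intensity $dt\,d\nu$. On $S_1$, define
\[
Y_t=(1-t)P+\frac1m\sum_{t_i\le t}W_i\,\delta_{X_i} ,
\]
so that $Y_0=P$ and $Y_1=\hat Y$. Let $\Omega_0$ be the open set of $Y\in\Omega$ with $|v_j(Y)-v_j(P)|<1/2$ on $S_j$ for all $j$. Let $\tau$ be the first time at which $Y_t\notin\Omega_0$, or $\infty$ if there is none.

Since $v(P)$ is real, Claim~\ref{clm:lip} shows that every $Y$ in the closure of $\Omega_0$ lies in $\Omega$ and satisfies $|\Im v_j(Y)|\le1/2$. It also shows that $Y+w\delta_y/m\in\Omega$ for all such $Y$ and all $|w|\le2$. In particular, $Y_{t\wedge\tau}\in\Omega$ at all times.

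Fix $j$ and $x\in S_j$. Let $F(Y)=v_j(Y)(x)$, and consider the bounded process $M_t=F(Y_{t\wedge\tau})-F(P)$. For $Y$ in the closure of $\Omega_0$, the function $w\mapsto F(Y+w\delta_y/m)$ is holomorphic near the disk $|w|\le2$. Integrating its power series term by term and using~\eqref{eq:W}, we obtain
\[
\int\big(F(Y+w\delta_y/m)-F(Y)\big)\,d\nu=\sum_{y\in S_1}P(y)\,\frac{\partial F}{\partial Y(y)}(Y).
\]
Before time $\tau$, the left side at $Y=Y_{t-}$ is the rate of the compensator of the jumps of $M$. The right side is minus the derivative of $M$ between jumps. The two cancel, so $M$ is a martingale.

The jumps of $M$ are at most $2R\Lambda/m$, by~\eqref{eq:lip}. Its real and imaginary parts have predictable quadratic variation at most $16R^2\Lambda\kappa/m$, by Claim~\ref{clm:variance}. If $\tau\le1$, then $|M_1|\ge1/2$ for some pair $(j,x)$. Lemma~\ref{lem:freedman} and a union bound give
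\[
\Pr(\tau\le1)\le4R|S_1|\exp\big(-cm/(R^2\Lambda\kappa)\big)\le\eta .
\]

For~\eqref{eq:l2}, let $f\in V_j$ be a unit vector. Then $\EE|\sum_{S_j}(\hat Y-P)f|^2=\frac4m\sum_{S_j}Pf^2\le4\kappa/m$. Summing over an orthonormal basis gives $\EE\|\hat Y-P\|_{j,*}^2\le4\kappa D/m$. Now apply~\eqref{eq:lip} and the last inequality of~\eqref{eq:chain}.
\end{proof}

\subsubsection{Building the Chain}

We now prove Lemma~\ref{lem:refine}. For a large constant $C_1$ and a still larger $C_2$, set
\[
R=\lceil C_1b\rceil,\qquad L=\frac{RD}\alpha,\qquad\gamma=\frac1{2(b+5)},\qquad m=\Big\lceil\frac{C_2Db^8}{\alpha^2}\Big\rceil .
\]
All samples in the following procedure are fresh.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 2:} {\tt Refine}

\smallskip
Let $B_0=A$. For $j=1,\ldots,R$:
\begin{enumerate}
\item Draw $m$ samples, and let $G'_j(f)=\frac1m\sum_{X_i\in B_{j-1}}f(X_i)^2$. Let
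\[
S_j=\{x\in B_{j-1}:\ f(x)^2\le L\,G'_j(f)\text{ for all }f\in V\}.
\]
\item Draw $m$ more samples, and let $G_j(f)=G'_j(f)+\frac1m\sum_{X_i\in S_j}f(X_i)^2$. Define
\[
\|f\|_j^2=\gamma\min\Big\{\sum_{i\le j}G_i(f_i):\ f_i\in V,\ f_1+\cdots+f_j=f\text{ on }S_j\Big\}.
\]
\item Form $\hat Y$ from $\poi(m)$ samples, and solve~\eqref{eq:system} for the chain $S_1,\ldots,S_j$. Give up if this takes more than $2m$ samples or there is no solution. Let $\hat v_j=\Re v_j(\hat Y)$ and $B_j=\{x\in S_j:|\hat v_j(x)|\le2\}$.
\end{enumerate}
Output $S=B_R$ and $q=Qe^{\hat v_R}\one_S$.
\end{minipage}}
\end{center}

The procedure uses at most $4Rm=O(Db^9/\alpha^2)$ samples, and $q\le e^2Q$ by the definition of $B_R$. From now on assume $P\in\cC$ and $\dtv(P,Q)\le\alpha/b$. Let $v^*=\log(P/Q)\in V$. Since $Q\ge e^{-b}$ on $A$, we have $|A|\le e^b$, and $v^*\le b$ on $A$.

\paragraph{Step 1: The norms form a chain.} Each $\|\cdot\|_j^2$ is a positive semidefinite quadratic form on $V_j$. Taking $f_{j+1}=0$ shows that $\|f\|_{j+1}\le\|f\|_j$. For $x\in S_j$ and an optimal decomposition of $f$,
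\[
|f(x)|\le\sum_{i\le j}\sqrt{L\,G_i(f_i)}\le\sqrt{RL/\gamma}\,\|f\|_j .
\]
So the forms are definite, and we may take $\Lambda=RL/\gamma=O(Db^3/\alpha)$.

Next, condition on $G'_j$ and on the earlier rounds. Work modulo the null space of $G'_j$, whose elements vanish on $S_j$. The form $G_j$ is a sum of $m$ copies of $G'_j/m$ and $m$ independent forms, each at most $(L/m)G'_j$. Its mean is $G'_j(f)+\sum_{S_j}Pf^2$. Apply Lemma~\ref{lem:matrix} in a basis that is orthonormal for this mean. With probability at least $1-De^{-m/(8L)}$,
\begin{equation}\label{eq:gram}
\sum_{S_j}Pf^2\le2G_j(f)\qquad\text{for all }f\in V .
\end{equation}
If~\eqref{eq:gram} holds in rounds $1,\ldots,j$, then $(\sum_{S_j}Pf^2)^{1/2}\le\sum_{i\le j}\sqrt{2G_i(f_i)}\le\sqrt{2R/\gamma}\,\|f\|_j$. So we may take $\kappa=2R/\gamma=O(b^2)$.

Call round $j$ {\em good} if~\eqref{eq:gram} holds, the algorithm does not give up, and $|\hat v_j-v_j(P)|\le1/2$ on $S_j$. Let $\cG_j$ be the event that the first $j$ rounds are good. With $\eta=1/(100R)$, Lemma~\ref{lem:complex} asks for $m\ge CDb^8/\alpha$, which holds. A union bound over the rounds gives $\Pr(\cG_R)\ge0.98$.

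\paragraph{Step 2: The chain converges.} Let $u_j=v_j(P)-v^*$, with $u_0=-v^*$, and let $\rho_j=\|u_{j-1}\|_j^2$. Up to an additive constant, the sum in~\eqref{eq:prox} equals $\sum_{S_j}P\,\psi(v-v^*)$. Comparing the minimizer with $v^*$ gives
\begin{equation}\label{eq:compare}
\tfrac12\|u_j-u_{j-1}\|_j^2+\sum_{S_j}P\,\psi(u_j)\le\rho_j/2 .
\end{equation}
On $\cG_j$, every $x\in B_j$ has $v_j(P)(x)\ge-5/2$, and hence $u_j(x)\ge-b-5/2$. By~\eqref{eq:psi} and~\eqref{eq:compare},
\begin{equation}\label{eq:contract}
\sum_{B_j}Pu_j^2\le(b+5)\rho_j/2=\rho_j/(4\gamma).
\end{equation}
The function $u_j$ and the set $B_j$ are determined by the first $j$ rounds. Also $\rho_{j+1}\le\gamma\,G_{j+1}(u_j)$, where $G_{j+1}$ only involves values on $B_j$. Therefore
\begin{equation}\label{eq:next}
\EE[\rho_{j+1}\mid\text{first $j$ rounds}]\le2\gamma\sum_{B_j}Pu_j^2 .
\end{equation}

To start the recursion, we check that $P\,(v^*)^2\le2b^2|P-Q|$ on $A$. Where $v^*\ge0$, this follows from $P-Q\ge Pv^*/(1+v^*)$ and $v^*\le b$. Where $v^*<0$, it follows from $Q-P=P(e^{|v^*|}-1)\ge P\,(v^*)^2$. Thus $\sum_APu_0^2\le4b\alpha$, and~\eqref{eq:next} gives $\EE\rho_1\le4\alpha$. Combining~\eqref{eq:contract} and~\eqref{eq:next},
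\begin{equation}\label{eq:decay}
\EE[\rho_j\one_{\cG_{j-1}}]\le8\alpha\,2^{-j}\qquad(1\le j\le R).
\end{equation}

\paragraph{Step 3: Little mass is discarded.} Consider first $B_{j-1}\setminus S_j$. Add an independent sample $X_{m+1}$ to those that define $G'_j$. The vectors $\big((f\one_{B_{j-1}})(X_i)\big)_{i\le m+1}$, for $f\in V$, form a subspace of $\RR^{m+1}$ of dimension at most $D$. Let $\ell_1,\ldots,\ell_{m+1}$ be the diagonal entries of the orthogonal projection onto it. Their sum is at most $D$, so $\EE\ell_{m+1}\le D/(m+1)$ by symmetry. Moreover, $\ell_{m+1}$ is the largest squared last coordinate of a unit vector in the subspace. So $X_{m+1}\in B_{j-1}\setminus S_j$ implies $\ell_{m+1}>L/(L+m)$. By Markov's inequality and $L\le m$, conditionally on the earlier rounds,
\[
\EE\,P(B_{j-1}\setminus S_j)\le2D/L=2\alpha/R .
\]

Now consider $S_j\setminus B_j$. In a good round its points have $|v_j(P)|>3/2$, so either $|v^*|>1/2$ or $|u_j|>1$. Points of the first kind have $P\le3|P-Q|$. Their total mass, over all rounds, is at most $6\alpha$. Points of the second kind have mass at most $e\rho_j/2$, by~\eqref{eq:psi} and~\eqref{eq:compare}. Using~\eqref{eq:decay},
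\[
\EE[P(A\setminus S)\one_{\cG_R}]\le2\alpha+6\alpha+4e\alpha\le19\alpha .
\]
So the probability that $\cG_R$ holds and $P(A\setminus S)>1000\alpha$ is less than $0.02$.

\paragraph{Step 4: The output is close to $P$.} By~\eqref{eq:compare}, $\|u_R\|_R^2\le4\rho_R$. By~\eqref{eq:decay} and Markov's inequality, on $\cG_R$ and outside an event of probability $0.01$,
\[
\max_{S_R}u_R^2\le3200\,\Lambda\alpha\,2^{-R}\le\alpha^2/100 .
\]
The last inequality holds for large $C_1$, because $\Lambda\alpha=2(b+5)R^2D$ and $D/\alpha^2\le e^{2b}$. Hence $|\hat v_R-v^*|\le0.55<\log2$ on $S$, which gives $1/2\le q/P\le2$. Since $(e^z-1)^2\le2z^2$ for $|z|\le0.55$,
\[
\sum_S\frac{(q-P)^2}P\le2\sum_SP\,(\hat v_R-v^*)^2\le4\sum_{S_R}P\,\big(\hat v_R-v_R(P)\big)^2+\frac{\alpha^2}{25}.
\]
The bound in~\eqref{eq:l2} is $O(Db^6/m)$. So for large $C_2$, outside a further event of probability $0.01$, the last sum is at most $\alpha^2/5$. The failure probabilities add up to less than $0.1$. This proves Lemma~\ref{lem:refine}.\qed

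\subsubsection{Finishing the Exponential Case}

Recall that $\alpha=\eps/2500$, and let $b=3\log(DZ/\alpha)$. Find $Q\in\cC$ by Lemma~\ref{lem:yatracos} with $\eta=\alpha/b$. Then apply Lemma~\ref{lem:refine} to $A=A(Q)$, as~\eqref{eq:A} permits. This uses $O(Db^9/\eps^2)$ samples, and any output is a candidate. If $P\in\cC$, then with probability at least $0.89$,
\[
\|Q-q\|_1\le\|Q-P\|_1+P(\cX\setminus A)+P(A\setminus S)+\sum_S|P-q|\le(2+3+1000+1)\alpha\le\eps/2 .
\]
On the same event, $P\le2q\le15Q$ on $S$, so $\sum_S(P-q)^2/Q\le15\alpha^2$. The candidate is therefore accurate.

Theorem~\ref{thm:pointwise} follows in the same way. We may assume $D\le N$, and we take $A=\{x:Q(x)\ge\alpha/N\}$ and $b=\log(N/\alpha)$.

\subsection{Correctness and Sample Complexity of the Tester}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix any candidate, and let $P$ be arbitrary. The Poisson moment formulas, as in~\cite{AD15,ADK15}, give
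\[
\mu:=\EE T=\sum_S\frac{(P-q)^2}r,\qquad \mathrm{Var}\,T=\sum_S\frac{2P^2+4kP(P-q)^2}{k^2r^2}\le\frac{2\beta^2}{k^2}+\frac{4\beta\mu}k ,
\]
where $\beta^2=\sum_SP^2/r^2$. Using $q\le8Q$, $r\ge Q^{2/3}/Z$, $r\ge1/|A|$ and~\eqref{eq:A},
\[
\beta^2\le2\sum_S\frac{q^2}{r^2}+2\sum_S\frac{(P-q)^2}{r^2}\le128Z^3+\frac{2Z^3\mu}{\alpha^2}=O\Big(\frac{Z^3(\eps^2+\mu)^2}{\eps^4}\Big).
\]
By choosing the constant in $k$, we can make $\beta/k$ any small multiple of $\eps^2+\mu$. Chebyshev's inequality then gives $|T-\mu|\le(\eps^2+\mu)/100$ with probability at least $0.99$. Suppose this happens.
\begin{itemize}
\item If the candidate is accurate, then $\mu\le\eps^2/100$ by~\eqref{eq:accurate}, and the algorithm outputs {\bf Yes}.
\item If $\dtv(P,\cC)>\eps$ and the candidate passes the first step, then
\[
\eps<\sum_\cX(Q-P)_+\le\|Q-q\|_1+\sum_S|q-P|\le\eps/2+\sum_S|q-P| .
\]
Since $\sum_Sr\le3$, Cauchy--Schwarz gives $\mu\ge\eps^2/12$, and the algorithm outputs {\bf No}.
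\end{itemize}
We abort if the second step calls for more than $2k$ samples, which has probability at most $0.01$. In all cases the answer is correct with probability at least $0.85$.

It remains to count samples. We have $k=O((\Phi(\cC,\alpha)+1)/\eps^2)$. Finding the candidate costs $O(d/\eps^2)$ in the linear case and $O(D\log^9(DZ/\alpha)/\eps^2)$ in the exponential case. If $Z\le D$, the logarithm is $O(\log(2d/\eps))$. If $Z>D$, then $D\log^9Z=O(Z^{3/2})$, so the contribution of $Z$ is $O(k)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pbd}]
If $P$ is a Poisson Binomial with mean $\mu$ and variance $\sigma^2$, then $O(1)$ samples give $\hat\mu$ and $s$ such that $|\hat\mu-\mu|\le s$ and $s/2\le\sigma+1\le2s$ with probability $0.99$~\cite{DDS12}. Let $\cC'$ be the class of sums of $n$ independent Bernoullis that satisfy these inequalities. Output {\bf No} if it is empty. Otherwise $s=O(\sqrt n)$.

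Let $\lambda=C\log(2n/\eps)$. By Bernstein's inequality, one interval of $M=O(s\sqrt\lambda+\lambda)$ integers around $\hat\mu$ carries all but $e^{-\lambda}$ of the mass of each $Q\in\cC'$. On this interval, $Q$ is pointwise within $2e^{-\lambda}$ of a real trigonometric polynomial of period $M$ and degree $O(\lambda)$. Indeed, if $s\le4\sqrt\lambda$, then $M=O(\lambda)$ and there is nothing to prove. Otherwise $M=O(\sigma\sqrt\lambda)$. The characteristic function of $Q$ has modulus at most $e^{-2\sigma^2\theta^2/\pi^2}$ for $|\theta|\le\pi$, so we may truncate the Fourier series of $Q$ modulo $M$ at degree $O(\lambda)$.

Add $2e^{-\lambda}$ to the polynomial and normalize it on the interval. The result is a distribution $\tilde Q$ with $\|\tilde Q-Q\|_1=O(Me^{-\lambda})$. These distributions form an $O(\lambda)$-linear class $\tilde\cC$. With $w(x)=1+|x-\hat\mu|/s$, H\"older's inequality gives
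\[
\sum\tilde Q^{2/3}\le\Big(\sum\tilde Qw\Big)^{2/3}\Big(\sum w^{-2}\Big)^{1/3}=O(s^{1/3}).
\]
So Theorem~\ref{thm:upper} tests $\tilde\cC$ at distance $\eps/2$ with $O((n^{1/4}+\lambda)/\eps^2)$ samples. For large $C$, this many samples from $Q$ and from $\tilde Q$ are within total variation $0.01$ of each other. Also, a distribution that is $\eps$-far from $\cC'$ is $\eps/2$-far from $\tilde\cC$. The tester for $\tilde\cC$ therefore solves our problem.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower} by perturbing a member of $\cC$ with random signs, as in~\cite{Pan08,VV14,AD15}. In~\cite{AD15}, unimodality ensures that the perturbed distribution is far from the whole class. Here we use VC dimension.

Fix $Q\in\cC$, write $\Phi=\Phi(Q,8\eps)$, and let $n_0=C_3D$ for a large integer $C_3$. It suffices to show that $\Test(\cC,\eps)\ge c\Phi/\eps^2$ whenever $\Phi\ge3\sqrt{n_0}$. We construct a random measure $Q_z$ with two properties.
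\begin{itemize}
\item[(a)] With probability at least $0.99$, $Q_z$ has total mass at least $1/2$, and its normalization is more than $\eps$ away from $\cC$.
\item[(b)] If $k\le c\Phi/\eps^2$, the Poisson process of intensity $kQ$ is within total variation $1/4$ of the mixture of the Poisson processes of intensities $kQ_z$.
\end{itemize}
These imply the theorem. Given a tester that uses $m\ge1$ samples, take $k=100m$ and give it $m$ randomly chosen points of the process. If the underlying measure has mass at least $1/2$, there are enough points with probability at least $0.99$. By (a), the acceptance probabilities in the two cases differ by at least $1/3-0.03>1/4$. By (b), $k>c\Phi/\eps^2$.

Label the support of $Q$ so that $Q(1)\ge Q(2)\ge\cdots$. The first $n_0$ points contribute at most $n_0^{1/3}$ to $\sum Q^{2/3}$. Since $\Phi>\sqrt{n_0}$, the remaining points have mass greater than $8\eps$. Let $Q'=\min\{Q,Q(n_0)\}$. By continuity, there is $t>0$ such that
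\[
a_x=\min\{Q'(x),\,t\,Q'(x)^{2/3}\}\qquad\text{satisfies}\qquad\sum_xa_x=8\eps .
\]
Define $Q_z(x)=Q(x)+z_xa_x$, where the $z_x$ are independent uniform signs.

\medskip\noindent{\bf Proof of Item (a):}
The sequence $a$ attains its maximum at each of the first $n_0$ points. So $\max a\le8\eps/n_0$ and $\|a\|_2\le8\eps/\sqrt{n_0}$. For $P\in\cC$, let $s_P(x)=1$ if $P(x)>Q(x)$, and $s_P(x)=-1$ otherwise. By Lemma~\ref{lem:vc} and Markov's inequality, if $C_3$ is large, then with probability at least $0.99$,
\[
\Big|\sum_xa_xz_xs_P(x)\Big|\le\eps\qquad\text{for all }P\in\cC .
\]
Taking $P=Q$ shows that the mass of $Q_z$ is within $\eps<1/8$ of $1$. Whenever $z_x\ne s_P(x)$, we have $|Q_z(x)-P(x)|\ge a_x$. Hence, for every $P\in\cC$,
\[
\|Q_z-P\|_1\ge\sum_xa_x\,\frac{1-z_xs_P(x)}2\ge3.5\,\eps .
\]
Normalizing moves $Q_z$ by at most $\eps$ in $\ell_1$. The total variation distance to $\cC$ is therefore at least $1.25\,\eps$.

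\medskip\noindent{\bf Proof of Item (b):}
The points $x>n_0$ with $a_x=Q(x)$ have mass at most $8\eps$. The other points $x>n_0$ are finite in number and satisfy $a_x=tQ(x)^{2/3}$. By the definition of $\Phi$, we get $\Phi^{2/3}\le n_0^{1/3}+8\eps/t$. Since $\Phi^{2/3}\ge2n_0^{1/3}$, it follows that $t\le16\eps/\Phi^{2/3}$. Thus
\[
\sum_x\frac{a_x^4}{Q(x)^2}\le t^3\sum_xa_x=O(\eps^4/\Phi^2).
\]
Let $z'$ be an independent copy of $z$. Under the process of intensity $kQ$, the second moment of the likelihood ratio of the mixture is
\[
\EE\exp\Big(k\sum_x\frac{z_xz'_xa_x^2}{Q(x)}\Big)=\prod_x\cosh\frac{ka_x^2}{Q(x)}\le\exp\Big(\frac{k^2}2\sum_x\frac{a_x^4}{Q(x)^2}\Big).
\]
For $k\le c\Phi/\eps^2$ this is at most $5/4$, so the total variation distance is at most $1/4$.\qed

\end{document}
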